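\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\F}{{\cal F}}
\newcommand{\G}{{\cal G}}
\newcommand{\W}{{\cal W}}
\newcommand{\I}{{\cal I}}
\newcommand{\HH}{{\cal H}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\wh}{\widehat}

\title{A short proof of Dokuchaev's theorem on stochastic HJB equations with an unspecified parameter process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Dokuchaev (2019) on controlled diffusions that depend on an observed process with unspecified dynamics, independent of the driving Brownian motion. The theorem provides a Sobolev solution of the backward stochastic Hamilton--Jacobi--Bellman (HJB) equation and a feedback control that is optimal for all initial laws in $H^{-1}$. The coefficients are bounded, nondegenerate and Lipschitz in the state, and the control set is compact. As in the original, the linear parabolic problems for all relaxed feedbacks are assumed to satisfy a uniform $W^{2,1}_2$ estimate. On the whole space the minimal running cost must be square integrable, and this is necessary. We solve the equation by finitely many applications of the contraction principle and obtain optimality from a pointwise inequality. The probabilistic representation used in the last step is also proved. The argument gives uniqueness and needs no convexity of the control set.
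\end{abstract}

\section*{Introduction}

This paper is about optimal control of diffusions with random coefficients. For such problems the HJB equation becomes a backward stochastic partial differential equation, as shown by Peng (1992). It is fully nonlinear when the control enters the diffusion coefficient; see Qiu (2018, 2026) for viscosity solutions. Bender and Dokuchaev (2016) introduced first order equations of this type that involve the random input only through conditional expectations.

Dokuchaev (2019, Theorem 3.2) obtained a second order equation with the same feature. Assuming a uniform $W_2^{2,1}$ estimate for the associated linear problems, he showed that the equation has a solution with square integrable second derivatives, and that this solution gives an optimal feedback control. His proof starts from the control problem. An optimal relaxed control is constructed by mixing densities, applying Mazur's theorem and passing to a weak limit in the forward Kolmogorov equation. The HJB equation is then extracted from the first variation of the cost, using strict positivity of the density, Lebesgue points and Luzin's theorem. The probabilistic representation of solutions of the linear problems is taken from Dokuchaev (1997). We know of no other proof of the theorem.

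In the deterministic case, Smears and S\"uli (2016) solved parabolic HJB equations under a Cordes condition by strong monotonicity. Miao (2026) constructed solutions by policy iteration, using a growth estimate and higher integrability. Both arguments rely on the structure of the diffusion matrix, and not only on the linear estimate.

The present paper starts from the equation. Every increment of the Hamiltonian is the value of the linear operator of some relaxed control. The assumed linear estimate therefore applies to differences of nonlinear solutions, and the method of continuity solves the equation. A single induction gives both this solution and uniqueness for the linear backward equations. Optimality then follows in a few lines. The construction of an optimal relaxed control, the positivity of densities and the variational analysis are no longer needed. We use none of the lemmas of Dokuchaev (1997, 2019); in particular, we prove the probabilistic representation.

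The individual tools are known. For the method of continuity see Gilbarg and Trudinger (2001, Theorem 5.2), and for its nonlinear perturbation step see Campanato (1996). The linearization of the Hamiltonian is standard; the form used here appears in Miao (2026, Lemma 4.5). Our proof of the representation combines the absorption argument of Stroock and Varadhan (1979, Chapter 7) with conditional averaging of coefficients, as in Gy\"ongy (1986) and Trevisan (2016). A related averaging of controls occurs in Dokuchaev (2019, Proposition 4.1).

Section \ref{S1} sets up the control problem. Section \ref{S2} introduces the linear problems and states the representation. The theorem is stated in Section \ref{S3}, the proofs are in Section \ref{S4}, and Section \ref{S5} has some comments.

\section{The stochastic control problem}\label{S1}

Let $D$ be either $\R^n$ or a bounded domain in $\R^n$ with $C^{2+\alpha}$ boundary (an interval if $n=1$), and put $Q=D\times(0,T)$. Let $Z$ be a right continuous $\R^d$-valued process with left limits on a complete probability space $(\Omega,\F,\PP)$. Its completed filtration is denoted by $\F^Z_t$, and $\F_0^Z$ is assumed trivial. We write $\E_t=\E\{\cdot\,|\F_t^Z\}$.

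Let $\Delta\subset\R^m$ be nonempty and compact. The drift $f(x,v,z,t)\in\R^n$ and the diffusion coefficient $\beta(x,v,z,t)\in\R^{n\times n}$ are bounded and continuous on $\R^n\times\Delta\times\R^d\times[0,T]$. They are Lipschitz in $x$, uniformly in the other variables, and $b=\beta\beta^\top/2\ge\delta I$ for some $\delta>0$. (The Lipschitz property follows from the derivative bounds assumed in Dokuchaev (2019).) The running cost $\varphi(x,v,z,t)$ is bounded, Borel, and continuous in $v$.

\subsubsection*{Admissible controls}

Let $\Delta_R$ be the set of probability measures on $\Delta$ with the weak topology. Points of $\Delta$ are identified with Dirac measures. Let $\bar U_R$ be the set of ${\cal B}(Q)\otimes\F_T^Z$-measurable maps $u:Q\times\Omega\to\Delta_R$. The relaxed controls form the subset $U_R$ of those $u$ for which $u(x,t,\cdot)$ is $\F_t^Z$-measurable. The ordinary controls form the subset $U_0\subset U_R$ of maps with values in $\Delta$. For $x\notin D$, controls are continued in any measurable way, say by a constant. For $g=f,b,\varphi$ we put
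\[
g^u(x,t)=\int_\Delta g(x,v,Z(t),t)\,u(x,t)(dv).
\]

\subsubsection*{Initial data and cost}

Let $H^0=L_2(D)$, let $H^1$ be the closure of $C_c^\infty(D)$ in $W_2^1(D)$, and put $H^2=W_2^2(D)\cap H^1$ and $H^{-1}=(H^1)^*$. The set $\mathfrak A$ consists of the $D$-valued random vectors $a$, independent of $Z$, whose law is given by some $\rho\in H^{-1}$. This means that $\E\Psi(a)=\langle\rho,\Psi\rangle$ for continuous compactly supported $\Psi\in H^1$.

For $a\in\mathfrak A$ and $u\in U_R$, the state equation is
\begin{equation}\label{sde}
dy(t)=f^u(y(t),t)\,dt+\beta^u(y(t),t)\,dw(t),\qquad y(0)=a.
\end{equation}
Here $\beta^u=\beta(x,u(x,t),Z(t),t)$ for $u\in U_0$, and $\beta^u=(2b^u)^{1/2}$ otherwise. Solutions are weak. They are defined on an extension of the probability space with a filtration $\G_t$, where $y$ is adapted, $w$ is a $\G_t$-Wiener process, and $\G_0$ contains $\sigma(a)$ and $\F_T^Z$. The last requirement expresses the independence of $w$ and $(a,Z)$.

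An It\^o equation with non-random bounded Borel coefficients and uniformly nondegenerate diffusion has a weak solution from every point (Krylov, 1980, Theorem 2.6.1). Applying this for each value of $(a,Z)$, with a measurable choice of the law, gives a weak solution of (\ref{sde}). This fact serves only to define the problem: our statements hold for every weak solution.

The problem is to minimize over $u$ the cost
\[
F(a,u)=\E\int_0^\tau\varphi^u(y(t),t)\,dt,\qquad \tau=T\wedge\inf\{t:\ y(t)\notin D\}.
\]

\section{Background definitions and results}\label{S2}

Put $\bar X^k=L_2(\Omega,\F_T^Z;L_2(0,T;H^k))$, and let $X^k$ be its closed subspace of $\F_t^Z$-adapted elements. These have progressively measurable versions, jointly with $x$. Let $\W$ be the Hilbert space of $V\in\bar X^2$ with $\p_tV\in\bar X^0$ and $V(\cdot,T)=0$, normed by
\[
\|V\|_\W^2=\|V\|_{\bar X^2}^2+\|\p_tV\|_{\bar X^0}^2 .
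\]
We use two standard facts about $\W$.

First, its elements are a.s.\ continuous $H^1$-valued functions of $t$, and $\E\sup_t\|V(\cdot,t)\|_{H^1}^2\le C\|V\|_\W^2$ (Lions and Magenes, 1972, Chapter 1, Theorem 3.1).

Second, $\W$ has a dense subspace $\W_0$ consisting of the finite sums of products ${\bf 1}_B(\omega)\kappa(t)e(x)$. Here $B\in\F_T^Z$, $\kappa\in C^1[0,T]$ with $\kappa(T)=0$, and $e\in C^2(\bar D)$ vanishes on $\p D$, or has compact support if $D=\R^n$. For bounded $D$ this follows by expansion in Dirichlet eigenfunctions, and for $\R^n$ by cutoff and mollification.

\subsubsection*{The assumption on the linear problems}

For $u\in\bar U_R$ put
\[
A^uV=b^u:\nabla^2V+f^u\cdot\nabla V,
\]
where $b:\nabla^2V=\sum_{i,j}b_{ij}\p_i\p_jV$. This operator is affine in $u$. There is a constant $K$ such that $\|A^uV\|_{X^0}\le K\|V\|_{X^2}$ for all $u\in U_R$ and $V\in X^2$. The following is the standing hypothesis of Dokuchaev (2019, Condition 2.1).

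\begin{condition}\label{C}
There is $c>0$ such that, for all $u\in U_R$ and $\psi\in X^0$, the equation $\p_t\bar V+A^u\bar V=-\psi$ has exactly one solution $\bar V\in\W$, and
\[
\int_0^T\bigl(\|\p_t\bar V\|_{H^0}^2+\|\bar V\|_{H^2}^2\bigr)dt\le c^2\|\psi\|_{L_2(Q)}^2\quad\text{a.s.}
\]
\end{condition}

Sufficient conditions of Cordes type are given in Dokuchaev (1997). They play no role below.

\subsubsection*{Auxiliary operators}

With $\bar V$ as in Condition \ref{C}, and for $h\in X^0$, define
\[
\bar L(u)\psi=\bar V,\qquad (L(u)\psi)(t)=\E_t\bar V(t),\qquad (\I h)(t)=\E_t\int_t^Th(s)\,ds.
\]
We have $\bar V(t)=\int_t^T(A^u\bar V+\psi)\,ds$. Since the coefficients and $\psi$ are adapted, $\E_s(A^u\bar V+\psi)(s)=(A^uV+\psi)(s)$ for a.e.\ $s$, where $V=L(u)\psi$. Hence
\begin{equation}\label{lin}
V=\I(A^uV+\psi),\qquad \|V\|_{X^2}\le c\|\psi\|_{X^0}.
\end{equation}
The identity holds for every $t$. Whenever $V\in X^2$ solves an equation of the form $V=\I h$, its value at each $t$ is understood to be $(\I h)(t)$.

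\subsubsection*{Representation through weak solutions}

The next statement goes back to Dokuchaev (1997, Theorem 4.2). It needs an argument because, in general dimension, $W_2^{2,1}$ regularity is too weak for the It\^o--Krylov formula.

\begin{lemma}\label{Rep}
Assume Condition \ref{C}. Let $a\in\mathfrak A$ and $u\in U_R$, and let $y$ be any weak solution of (\ref{sde}). For every ${\cal B}(Q)\otimes\F_T^Z$-measurable version of $\psi\in X^0$,
\[
\E\int_0^\tau\psi(y(t),t)\,dt=\bigl\langle\rho,(L(u)\psi)(0)\bigr\rangle,
\]
and the integral converges absolutely.
\end{lemma}

Taking $\psi=\varphi^u{\bf 1}_{\{|x|\le k\}}$ and letting $k\to\infty$, we see that $F(a,u)$ is the same for all weak solutions.

\section{The main result}\label{S3}

For $V\in X^2$, define the Hamiltonian pointwise in $(x,t,\omega)$ by
\[
\HH(V)=\min_{v\in\Delta}\,[A^vV+\varphi^v].
\]
The HJB equation is $V=\I\HH(V)$, that is,
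\begin{equation}\label{HJB}
V(x,t)=\E\Bigl\{\int_t^T\min_{v\in\Delta}\bigl[A^vV(x,s)+\varphi(x,v,Z(s),s)\bigr]ds\,\Big|\,\F_t^Z\Bigr\}.
\end{equation}

\begin{theorem}\label{T}
In the setting of Section \ref{S1}, assume Condition \ref{C} and
\begin{equation}\label{int}
\min_{v\in\Delta}\varphi^v\in X^0,
\end{equation}
which is automatic if $D$ is bounded.
\begin{enumerate}
\item[(i)] Equation (\ref{HJB}) has exactly one solution $\wh V\in X^2$. There is $\wh u\in U_0$ such that $\varphi^{\wh u}\in X^0$ and $\wh V=L(\wh u)\varphi^{\wh u}$. In particular, $\wh V(\cdot,T)=0$, and for every $t$, almost surely, $\wh V(\cdot,t)\in H^1$ and (\ref{HJB}) holds for a.e.\ $x$.
\item[(ii)] For every such $\wh u$,
\[
F(a,\wh u)=\langle\rho,\wh V(\cdot,0)\rangle\le F(a,u)\qquad\text{for all } a\in\mathfrak A,\ u\in U_R.
\]
\end{enumerate}
\end{theorem}

This contains Theorem 3.2 of Dokuchaev (2019), where $\Delta$ is assumed convex and uniqueness is not asserted. Under the same assumptions, part (ii) also gives the existence of an optimal relaxed control, which is Theorem 3.1 of that paper.

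\begin{remark}\label{R}{\rm
Assumption (\ref{int}) is not written in Dokuchaev (2019), but it is necessary for the assertion made there. Indeed, $V=L(\wh u)\varphi^{\wh u}$ is defined only if $\varphi^{\wh u}\in X^0$. Suppose that this $V$ solves (\ref{HJB}). Subtracting (\ref{HJB}) from (\ref{lin}) at $t=0$ shows that the nonnegative function $A^{\wh u}V+\varphi^{\wh u}-\HH(V)$ vanishes a.e. Thus $\HH(V)\in X^0$, and (\ref{int}) follows from
\begin{equation}\label{growth}
\bigl|\HH(V)-\min_v\varphi^v\bigr|\le\max_v|A^vV|\le C(|\nabla V|+|\nabla^2V|).
\end{equation}
So (\ref{int}) excludes only cases, such as $\varphi\equiv1$ on $\R^n$, in which that assertion cannot hold.}
\end{remark}

\section{Proofs}\label{S4}

Section \ref{S42}, which solves the HJB equation, does not depend on Section \ref{S41}.

\subsection{Proof of Lemma \ref{Rep}}\label{S41}

We first observe that the linear problem can be solved for non-adapted data too.

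\begin{proposition}\label{P1}
For $u\in\bar U_R$ and $\psi\in\bar X^0$, there is $V\in\W$ with $\p_tV+A^uV=-\psi$ and $\|V\|_\W\le c\|\psi\|_{\bar X^0}$.
\end{proposition}

{\em Proof.} Choose increasing finite $\sigma$-algebras ${\cal A}_k$ that generate $\F_T^Z$ up to null sets. For each $(x,t)$ put $u_k=\E\{u|{\cal A}_k\}$ and $\psi_k=\E\{\psi|{\cal A}_k\}$. On an atom $B$ of ${\cal A}_k$ these equal non-random, hence adapted, functions $u_B$ and $\psi_B$. Therefore $V_k=\sum_B{\bf 1}_B\bar L(u_B)\psi_B$ solves the equation for $(u_k,\psi_k)$. Since the estimate in Condition \ref{C} is pathwise,
\[
\|V_k\|_\W\le c\|\psi_k\|_{\bar X^0}\le c\|\psi\|_{\bar X^0}.
\]
By martingale convergence, $\psi_k\to\psi$ in $\bar X^0$ and $u_k\to u$ in $\Delta_R$ a.e. So the coefficients of $A^{u_k}$ converge boundedly a.e., and any weak limit point of $V_k$ in $\W$ has the required properties. $\Box$

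\medskip
Now fix $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$, and let $0<\e<{\rm dist}({\rm supp}\,\chi,\p D)$. For $|\eta|\le\e$ put $\tau_\eta=T\wedge\inf\{t:\ y(t)+\eta\notin D\}$. A function $V\in\W_0$ is $\G_0$-measurable, and $V(y(\tau_\eta)+\eta,\tau_\eta)=0$ when $\chi(a)>0$. It\^o's formula and the independence of $a$ and $Z$ give
\begin{equation}\label{ito}
-\E\,\chi(a)\int_0^{\tau_\eta}\bigl[\p_tV+b^u:\nabla^2V+f^u\cdot\nabla V\bigr]dt
=\bigl\langle\rho,\chi\,\E V(\cdot+\eta,0)\bigr\rangle .
\end{equation}
Here $b^u,f^u$ are evaluated at $(y(t),t)$, and the derivatives of $V$ at $(y(t)+\eta,t)$. The right side is at most $C_\chi\|V\|_\W$ in absolute value, where $C_\chi$ does not depend on $\eta$ or $\e$.

\medskip
{\em Step 1: an occupation estimate.} We claim that, for all nonnegative measurable $g\in\bar X^0$,
\begin{equation}\label{occ}
\E\,\chi(a)\int_0^\tau g(y(t),t)\,dt\le2cC_\chi\|g\|_{\bar X^0}.
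\end{equation}
Take $\eta=\e\xi$, where $\xi$ is uniformly distributed in the unit ball and independent of $\G_T$. Define a finite measure $\mu_\e$ on ${\cal B}(Q)\otimes\F_T^Z\otimes{\cal B}(\Delta)$ by
\[
\int g\,d\mu_\e=\E\,\chi(a)\int_0^{\tau_\eta}\!\!\int_\Delta g(y(t)+\eta,t,\omega,v)\,u(y(t),t)(dv)\,dt.
\]
Replacing ${\bf 1}_{\{t<\tau_\eta\}}$ by the larger ${\bf 1}_D(y(t)+\eta)$ and integrating over $\xi$ first, we see that the marginal of $\mu_\e$ on $Q\times\Omega$ has a density $p_\e\le C\e^{-n}$. Being bounded and integrable, $p_\e$ belongs to $\bar X^0$. Since $\Delta$ is a compact metric space, we can disintegrate:
\[
d\mu_\e=p_\e(x,t,\omega)\,u_\e(x,t,\omega)(dv)\,dx\,dt\,d\PP,\qquad u_\e\in\bar U_R.
\]

Average (\ref{ito}) over $\xi$, and replace the first argument $y(t)$ of $b(\cdot,v,Z(t),t)$ and $f(\cdot,v,Z(t),t)$ by $y(t)+\eta$. By the Lipschitz property, this changes the integrand by at most $C\e(|\nabla V|+|\nabla^2V|)$. Hence
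\[
\bigl|(p_\e,\p_tV+A^{u_\e}V)_{\bar X^0}\bigr|\le\bigl(C_\chi+C_1\e\|p_\e\|_{\bar X^0}\bigr)\|V\|_\W,
\]
with $C_1$ independent of $\e$. By density this holds for all $V\in\W$. Taking $V$ from Proposition \ref{P1} for the data $(u_\e,p_\e)$, we get
\[
\|p_\e\|_{\bar X^0}\le cC_\chi+cC_1\e\|p_\e\|_{\bar X^0}.
\]
Thus $\|p_\e\|_{\bar X^0}\le2cC_\chi$ for small $\e$.

Because $D$ is open and $y$ is continuous, $t<\tau$ implies $t<\tau_{\e\xi}$ for all small $\e$. Fatou's lemma therefore gives (\ref{occ}) whenever $g\ge0$ is continuous in $(x,t)$. Let $\mu$ be the finite measure on $Q\times\Omega$ defined by the left side of (\ref{occ}). Finite sums $\sum_j{\bf 1}_{B_j}g_j$, with $B_j\in\F_T^Z$ and $g_j\in C_c(Q)$, are dense in $L_2(\mu+dx\,dt\,d\PP)$. Applying (\ref{occ}) to their absolute values extends it to bounded $g$, and monotone convergence extends it to all $g$.

\medskip
{\em Step 2: the identity.} Take $\eta=0$ in (\ref{ito}). By (\ref{occ}), both sides are continuous in $V\in\W$, so we may take $V=\bar L(u)\psi$. This gives
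\[
\E\,\chi(a)\int_0^\tau\psi(y(t),t)\,dt=\langle\rho,\chi\Psi\rangle,\qquad\Psi=(L(u)\psi)(0)\in H^1.
\]
It suffices to consider $\psi\ge0$. Choose cutoffs $\chi_k\uparrow1$ that eventually equal $1$ on each compact subset of $D$. The left side converges by monotone convergence. For $\Phi\in C_c^\infty(D)$ we have $\chi_k\Phi=\Phi$ for large $k$, and
\[
|\langle\rho,\chi_k\Phi\rangle|\le\E|\Phi(a)|=\langle\rho,|\Phi|\rangle\le\|\rho\|_{H^{-1}}\|\Phi\|_{H^1}\qquad\text{for all }k.
\]
By density, $\langle\rho,\chi_k\Psi\rangle\to\langle\rho,\Psi\rangle$. This proves Lemma \ref{Rep}. $\Box$

\subsection{Proof of Theorem \ref{T}(i)}\label{S42}

Call a map $G:X^2\to X^0$ {\em linearizable} if for every pair $V,V'\in X^2$ there is $u\in U_R$ with
\[
G(V)-G(V')=A^u(V-V').
\]
Such a map is $K$-Lipschitz. Every map $V\mapsto A^uV+\psi$ is linearizable.

\begin{proposition}\label{P2}
If $G$ is linearizable, then $V=\I G(V)$ has exactly one solution in $X^2$. In particular, $L(u)\psi$ is the only solution in $X^2$ of $V=\I(A^uV+\psi)$.
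\end{proposition}

{\em Proof.} Fix $v_0\in\Delta$ and write $A_0=A^{v_0}$. Call $\theta\in[0,1]$ {\em good} if, for every linearizable $G$ and every $\psi\in X^0$, the equation
\begin{equation}\label{hom}
V=\I\bigl[(1-\theta)A_0V+\theta G(V)+\psi\bigr]
\end{equation}
has exactly one solution in $X^2$. We must show that $1$ is good.

First, $0$ is good. Existence is given by (\ref{lin}). For uniqueness, suppose that $V=\I h$ with $h=A_0V$. The coefficients of $A_0$ are Lipschitz in $x$, so integration by parts gives, in $H^0$,
\[
(A_0\Psi,\Psi)\le-\delta\|\nabla\Psi\|^2+C\|\nabla\Psi\|\,\|\Psi\|\le C'\|\Psi\|^2,\qquad\Psi\in H^2.
\]
By Jensen's inequality and the adaptedness of $h$,
\begin{align*}
\E\|V(t)\|^2&\le\E\Bigl\|\int_t^Th(s)\,ds\Bigr\|^2=2\E\int_t^T\Bigl(h(s),\int_s^Th(r)\,dr\Bigr)ds\\
&=2\E\int_t^T(h(s),V(s))\,ds\le2C'\int_t^T\E\|V(s)\|^2ds.
\end{align*}
Gronwall's lemma gives $V=0$.

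Now let $\theta$ be good. Fix $G$, and let $S\psi$ denote the solution of (\ref{hom}). For $\psi,\psi'\in X^0$, the difference $W=S\psi-S\psi'$ satisfies
\[
W=\I\bigl[(1-\theta)A_0W+\theta A^uW+\psi-\psi'\bigr]
\]
for some $u\in U_R$. This is equation (\ref{hom}) for the linearizable map $A^u$, so it has only one solution. By (\ref{lin}), that solution is $L(u_\theta)(\psi-\psi')$, where $u_\theta=(1-\theta)\delta_{v_0}+\theta u\in U_R$ and $\delta_{v_0}$ is the Dirac measure. Hence
\[
\|S\psi-S\psi'\|_{X^2}\le c\|\psi-\psi'\|_{X^0}.
\]
Equation (\ref{hom}) with $\theta+\gamma$ in place of $\theta$ is equivalent to
\[
V=S\bigl(\psi+\gamma[G(V)-A_0V]\bigr).
\]
The right side is a contraction of $X^2$ if $2cK\gamma<1$. Taking $\gamma=1/N$ with an integer $N>2cK$, we reach $\theta=1$ in $N$ steps. $\Box$

\medskip
It remains to check that $\HH$ is linearizable. We use the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19). It says that if $g(\zeta,v)$ is measurable in $\zeta$ and continuous in $v\in\Delta$, then $\min_vg(\zeta,v)$ is measurable and is attained by a measurable function of $\zeta$. Apply it with $\zeta=(x,t,\omega)$ and the product of ${\cal B}(D)$ with the progressive $\sigma$-algebra. For each $V\in X^2$ we obtain $u\in U_0$ with $\HH(V)=A^uV+\varphi^u$. Also, $\HH(V)\in X^0$ by (\ref{int}) and (\ref{growth}).

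Let $u,u'$ be such minimizers for $V,V'$. Using each of them as a competitor in the other minimum gives
\[
A^u(V-V')\le\HH(V)-\HH(V')\le A^{u'}(V-V').
\]
Write the middle term as $(1-\lambda)$ times the left one plus $\lambda$ times the right one, taking $\lambda=0$ where these coincide. Then $\lambda$ is progressively measurable with values in $[0,1]$, and
\[
\HH(V)-\HH(V')=A^{(1-\lambda)u+\lambda u'}(V-V'),\qquad(1-\lambda)u+\lambda u'\in U_R.
\]

By Proposition \ref{P2}, equation (\ref{HJB}) has exactly one solution $\wh V\in X^2$. Let $\wh u\in U_0$ be a minimizer for $\wh V$. Then $\varphi^{\wh u}=\HH(\wh V)-A^{\wh u}\wh V\in X^0$ and $\wh V=\I(A^{\wh u}\wh V+\varphi^{\wh u})$. By Proposition \ref{P2} again, $\wh V=L(\wh u)\varphi^{\wh u}$. $\Box$

\subsection{Proof of Theorem \ref{T}(ii)}

Given $u\in U_R$, put $\psi=\HH(\wh V)-A^u\wh V\in X^0$. Then $\psi\le\varphi^u$ by the definition of $\HH$. Since $\wh V=\I(A^u\wh V+\psi)$, Proposition \ref{P2} gives $\wh V=L(u)\psi$. By Lemma \ref{Rep},
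\[
\langle\rho,\wh V(\cdot,0)\rangle=\E\int_0^\tau\psi(y(t),t)\,dt\le\E\int_0^\tau\varphi^u(y(t),t)\,dt=F(a,u).
\]
The same lemma, applied to $\wh V=L(\wh u)\varphi^{\wh u}$, gives $\langle\rho,\wh V(\cdot,0)\rangle=F(a,\wh u)$. $\Box$

\section{Discussion and further questions}\label{S5}

Condition \ref{C} ranges over all relaxed controls, and the proof uses this twice. In Section \ref{S42}, relaxed controls represent increments of the Hamiltonian. In Section \ref{S41}, they represent the averaged coefficients of a randomly shifted trajectory. The dynamics of $Z$ are never used, and no martingale representation is required.

The theorem has the same scope as the original in two respects. Condition \ref{C} remains a hypothesis, and for $n\ge2$ the class $\mathfrak A$ contains no deterministic starting points. It is natural to ask under which further assumptions the feedback $\wh u$ can be chosen optimal from every point of $D$.

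\end{document}
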